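# Two-Sided Bounds for the Best Constant in Greedy Reduced Basis Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak greedy algorithm with parameter $\gamma\in(0,1]$ selects a reduced basis for a compact set in a real Hilbert space. Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk proved that if the Kolmogorov widths satisfy $d_0\le M$ and $d_n\le Mn^{-\alpha}$, then the greedy errors satisfy $\sigma_n\le CMn^{-\alpha}$. The known values of $C$ grow at least exponentially with $\alpha$. We study the best constant $C=C(\alpha,\gamma)$, taken over all sets and all admissible selections. For all $\alpha\ge1$ and all $\gamma$, we compute $\log C-\alpha(1-C^{-1/\alpha})$ up to an absolute additive constant. In particular, for fixed $\gamma$ and $\alpha\to\infty$,
$$C(\alpha,\gamma)=\exp\sqrt{\tfrac{\alpha}{2}\big(\log\alpha+\log\log\alpha+O(1)\big)}.$$
For every $\alpha>0$ we also prove
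$$\sup_{0<\gamma\le 1}\gamma\,C(\alpha,\gamma)=e^\alpha\sqrt{2\alpha+1}\,\Big(1+\frac1{2\alpha}\Big)^\alpha .$$
As a consequence of the first result, widths bounded by $Me^{-an^\beta}$ give greedy errors bounded by $Me^{-(a-o(1))n^\beta}$, for all fixed $a,\beta>0$ and $\gamma$.

**Key Words:** reduced basis, weak greedy algorithm, Kolmogorov widths, convergence rates, best constants.

**Mathematics Subject Classification:** 41A25, 41A44, 41A46, 41A65, 65N15.

# 1 Introduction

## 1.1 Reduced bases and widths

A reduced basis method solves a parameter dependent PDE in the span of a few precomputed solutions. Each of these solutions is expensive, so one wants to know how many are needed for a given accuracy. In abstract terms, the solutions form a compact set $\mathcal F$ in a real Hilbert space $\mathcal H$. The benchmark for approximating $\mathcal F$ by linear spaces is the Kolmogorov width
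$$d_n:=d_n(\mathcal F):=\inf_{\dim Y\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,Y),\qquad n\ge0 .$$

## 1.2 The weak greedy algorithm

Fix $0<\gamma\le1$ and put $F_0:=\{0\}$. Given $F_n:=\operatorname{span}\{f_0,\dots,f_{n-1}\}$, the algorithm selects any $f_n\in\mathcal F$ with
$$\operatorname{dist}(f_n,F_n)\ge\gamma\sigma_n,\qquad \sigma_n:=\max_{f\in\mathcal F}\operatorname{dist}(f,F_n).$$
The case $\gamma=1$ is the exact greedy algorithm. In applications, $\gamma$ measures the quality of an a posteriori error estimator.

The first general comparison of $\sigma_n$ with $d_n$ is due to Buffa, Maday, Patera, Prud'homme and Turinici [2]. It contains a factor exponential in $n$. Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk [1, Theorem 3.1] then proved that, for $\alpha>0$, the assumption
$$d_0\le M,\qquad d_n\le Mn^{-\alpha},\quad n\ge1,\tag{1.1}$$
implies
$$\sigma_n\le CMn^{-\alpha},\quad n\ge1.\tag{1.2}$$
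We denote by $C(\alpha,\gamma)$ the least $C$ for which this holds for all $\mathcal H$, $\mathcal F$, $M$ and all admissible selections.

There are two reasons to care about the size of this constant. First, $C(\alpha,\gamma)^{1/\alpha}$ is the factor by which the guaranteed size of a greedy basis exceeds the dimension $(M/\varepsilon)^{1/\alpha}$ that (1.1) provides for accuracy $\varepsilon$. Second, a rate such as $e^{-an^\beta}$ lies below each of its tangent power laws, so the growth of $C(\alpha,\gamma)$ in $\alpha$ controls these faster rates too.

## 1.3 Earlier estimates

The constant in [1] is $4^\alpha\lceil2^{\alpha+1}/\gamma\rceil^{2\alpha+1}$. DeVore, Petrova and Wojtaszczyk [4] introduced a determinant argument and obtained $2^{5\alpha+1}\gamma^{-2}$. The survey [3] gives $2^{4\alpha+1}\gamma^{-2}$. The estimates of [4] were recently applied to sampling widths in [12]. Bounds in terms of entropy numbers, linear in $\gamma^{-1}$, were proved by Li and Siegel [11].

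Two recent papers are closest to ours. Gilles [6] obtained the constant $e^\alpha/\gamma$ for pivoted QR, assuming that the singular values of the matrix decay like $n^{-\alpha}$. That assumption is stronger than decay of the widths of its columns.

Dusson, Marcati and Penka [5, Theorem 4.1] work with widths. They obtain $2^{\alpha+3/2}e^{\alpha+1/2}/\gamma$ for a barycentric version of the algorithm, with $(n+1)^{-\alpha}$ in place of $n^{-\alpha}$, and they point out that the proof applies in any Hilbert space. For widths of order $e^{-an^\beta}$ they obtain errors of order $e^{-cn^\beta}$ for every $c<a/(\beta+1)$.

All these constants for the rate $n^{-\alpha}$ grow at least like $e^\alpha$. We are not aware of lower bounds that match any of them.

## 1.4 Results and layout

Our main result is a two-sided estimate that is uniform in both parameters. For $R\ge1$ let
$$\Psi_\alpha(R):=\log R-\alpha\big(1-R^{-1/\alpha}\big).$$
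This is an increasing bijection of $[1,\infty)$ onto $[0,\infty)$. Let also
$$\Lambda(\alpha,\gamma):=\log\frac1\gamma+\frac14\log\Big(\alpha\min\Big\{\alpha,\log\frac{e\alpha}\gamma\Big\}\Big).$$
Theorems 3.2 and 4.5 show that, for all $\alpha\ge1$ and $0<\gamma\le1$,
$$\Lambda(\alpha,\gamma)-12\ \le\ \Psi_\alpha\big(C(\alpha,\gamma)\big)\ \le\ \Lambda(\alpha,\gamma)+7.\tag{1.3}$$
The remaining gap corresponds to changing $\gamma$ by an absolute factor. For fixed $\gamma$ and $\alpha\to\infty$, it follows that
$$\big(\log C(\alpha,\gamma)\big)^2=\frac\alpha2\big(\log\alpha+\log\log\alpha+O(1)\big).\tag{1.4}$$
Thus the best constant grows subexponentially in $\alpha$, but faster than every power. In particular $C(\alpha,\gamma)^{1/\alpha}\to1$. Corollary 3.3 deduces that the coefficient $a$ in a rate $e^{-an^\beta}$ is preserved up to $o(1)$.

Our second result covers every $\alpha>0$. Put
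$$K_\alpha:=e^\alpha\sqrt{2\alpha+1}\,\Big(1+\frac1{2\alpha}\Big)^\alpha,$$
and let $\xi\in(0,1]$ solve $\xi e^{1-\xi}=\gamma^{1/\alpha}$. Theorems 3.1 and 4.3 give
$$e^{-\alpha\xi}\,\frac{K_\alpha}\gamma\ \le\ C(\alpha,\gamma)\ \le\ \frac{K_\alpha}\gamma.\tag{1.5}$$
Since $\xi\le\gamma^{1/\alpha}$, we have $\gamma C(\alpha,\gamma)\to K_\alpha$ as $\gamma\to0$. So $K_\alpha$ is exactly the best constant in a bound of the form $K/\gamma$. For example, $67.9\le C(1,\frac1{10})\le70.7$, whereas [3] gives $3200$.

The upper bound in (1.5) refines the argument of [5]. Optimizing the free parameter in that argument gives $\sqrt e\,K_\alpha/\gamma$ for linear spans, in the normalization used there. The main contributions of this paper are (1.3) and the lower bound in (1.5). We do not determine the exact value of $C(\alpha,\gamma)$ for a given pair of parameters.

In §2 we prove an inequality for the smallest singular values of the greedy matrix. The upper bounds follow in §3, and the examples giving the lower bounds are constructed in §4. Logarithms are natural, and $\log_+:=\max\{\log,0\}$.

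# 2 The greedy matrix and its singular values

We use the matrix formulation of [1, §2]. Fix $n\ge1$ with $\sigma_n>0$ and put $N:=n+1$. The errors $\sigma_0\ge\dots\ge\sigma_n$ do not depend on $f_n$, so we may assume $\operatorname{dist}(f_n,F_n)=\sigma_n$.

Let $A=(a_{i,j})_{i,j=0}^n$ be the lower triangular matrix whose rows are the coordinates of $f_0,\dots,f_n$ in their Gram–Schmidt basis. Let $\lambda_0\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A^tA$. We have three properties.

**P1:** $|a_{j,j}|\ge\gamma\sigma_j$ for $j<n$, and $|a_{n,n}|=\sigma_n$.

**P2:** $\sum_{l=j}^ia_{i,l}^2\le\sigma_j^2$ for $j\le i$.

**P3:** $\sum_{j=m}^n\lambda_j\le Nd_m^2$ for $0\le m\le n$.

Property **P1** is the selection rule, and the sum in **P2** equals $\operatorname{dist}(f_i,F_j)^2$. For **P3**, which is also used in [5], take a space of dimension at most $m$ that approximates $\mathcal F$ within $d_m+\varepsilon$, and project it onto $F_{n+1}$. This gives a matrix of rank at most $m$ whose rows are within $d_m+\varepsilon$ of those of $A$. The Eckart–Young theorem for the Frobenius norm $\|\cdot\|_F$ then gives **P3** as $\varepsilon\to0$.

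We pass from tail sums to products by inserting weights, as in Pólya's proof of Carleman's inequality [8].

**Lemma 2.1** *Let $0\le m\le n$ and $k:=N-m$. Suppose that $u_m,\dots,u_n\ge0$ satisfy $\sum_{j=l}^nu_j\le N\varepsilon_l$ for $m\le l\le n$. If $0<c_m\le\dots\le c_n$, then*
$$\prod_{j=m}^nc_ju_j\le\Big(\frac{NS}k\Big)^k,\qquad S:=c_m\varepsilon_m+\sum_{l=m+1}^n(c_l-c_{l-1})\varepsilon_l .$$

**Proof:** Summation by parts gives $\sum_jc_ju_j\le NS$. Now apply the inequality between the arithmetic and geometric means. $\square$

The next lemma is the source of the subexponential bound. As in [4], we split a determinant into a large and a small part. The new step is to first rescale the columns and damp the entries below the diagonal. The large part then depends only on the relative decrements of the errors.

**Lemma 2.2** *Let $1\le k\le n$ and $m:=N-k$. Put*
$$h_j:=k\sqrt{\frac{j+1}N},\qquad E:=\sum_{j=0}^{n-1}h_j\Big(1-\frac{\sigma_{j+1}^2}{\sigma_j^2}\Big).$$
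*Then*
$$\gamma^{2n}\sigma_n^{2k}\le e^{6n}\Big(1+\frac EN\Big)^m\prod_{j=m}^n\lambda_j .$$

**Proof:** Define $\mu_n:=1$ and $\mu_j:=\mu_{j+1}(1+h_{j+1})/h_j$ for $j<n$. This sequence decreases. Since $\mu_{j+1}=h_j\mu_j-h_{j+1}\mu_{j+1}$, we have
$$\sum_{i=j+1}^n\mu_i\le h_j\mu_j.\tag{2.1}$$
Also $\sum_l1/h_l\le2N/k$, and therefore
$$\mu_j=\frac{h_n}{h_j}\prod_{l=j+1}^n\Big(1+\frac1{h_l}\Big)\le\sqrt{\frac N{j+1}}\;e^{2N/k}.$$
Hence
$$\mu_0\cdots\mu_{k-1}\le(N^k/k!)^{1/2}e^{2N}\le e^{5N/2}.\tag{2.2}$$

Let $G:=\operatorname{diag}(\sqrt{\mu_j})$, $\Sigma:=\operatorname{diag}(\sigma_j)$ and $B:=GA(G\Sigma)^{-1}$. By **P1**, $(\det B)^2\ge\gamma^{2n}$. The numbers $w_j:=(\mu_j\sigma_j^2)^{-1}$ increase. With $w_{-1}:=0$, property **P2** and summation by parts give
$$\sum_{j\le i}w_ja_{i,j}^2\le\sum_{j\le i}(w_j-w_{j-1})\sigma_j^2=\frac1{\mu_i}+\sum_{j<i}\frac1{\mu_j}\Big(1-\frac{\sigma_{j+1}^2}{\sigma_j^2}\Big).$$
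We multiply by $\mu_i$, sum over $i$ and use (2.1). The result is $\|B\|_F^2\le N+E$.

Write $\Pi_k(X)$ for the product of the squares of the $k$ largest singular values of $X$. The bound on $\|B\|_F$ yields
$$\Pi_m(B)\le\Big(\frac{N+E}m\Big)^m\le e^k\Big(1+\frac EN\Big)^m.$$
Horn's inequality [9] states that $\Pi_k(XY)\le\Pi_k(X)\Pi_k(Y)$. We apply it to $A^{-1}=(G\Sigma)^{-1}B^{-1}G$. Since $\|(G\Sigma)^{-1}\|=\sigma_n^{-1}$, it follows from (2.2) that
$$\prod_{j=m}^n\lambda_j^{-1}=\Pi_k(A^{-1})\le\sigma_n^{-2k}e^{5N/2}\,\Pi_k(B^{-1}).$$
Finally, $(\det B)^2=\Pi_m(B)/\Pi_k(B^{-1})$ and $k+5N/2\le6n$. Combining these facts proves the lemma. $\square$

# 3 Convergence estimates

From now on $\nu:=2\alpha$ and $q:=\nu+1$. In the proofs of the next two theorems we normalize $M=1$.

## 3.1 An explicit constant

**Theorem 3.1** *For all $\alpha>0$ and $0<\gamma\le1$, we have $C(\alpha,\gamma)\le K_\alpha/\gamma$.*

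**Proof:** Fix $n\ge1$ with $\sigma_n>0$ and put $z:=\nu n/q<n$. Since $K_\alpha^2n^{-\nu}=qz^{-\nu}e^\nu$, we must show that
$$(\gamma\sigma_n)^2\le qz^{-\nu}e^\nu.\tag{3.1}$$
For $z\le1$ this follows from $\sigma_n\le1$. Assume $z>1$.

Let $u_0:=\lambda_0/\sigma_0^2$ and $u_j:=\lambda_j$ for $j\ge1$. By **P1**, $(\gamma\sigma_n)^{2n}\le u_0\cdots u_n$. Since $\sigma_0=d_0\le1$, property **P3** allows us to use Lemma 2.1 with $m=0$, $\varepsilon_0=1$ and $\varepsilon_l=l^{-\nu}$ for $l\ge1$. We choose $c_0:=1$ and $c_j:=\min\{j,z\}^q$ for $j\ge1$. Then
$$S=q(z-\Delta),\qquad\sum_{j=0}^n\log c_j=q(n\log z-z+\Gamma),$$
where
$$\Delta:=\int_0^z\Big(1-\Big(\frac t{\lceil t\rceil}\Big)^\nu\Big)dt,\qquad\Gamma:=\int_0^z\log\frac{\min\{\lceil t\rceil,z\}}t\,dt .$$
We have $S^{n+1}\le(qz)^{n+1}e^{-n\Delta/z}$ and $n/z=q/\nu$. Lemma 2.1 therefore gives
$$(\gamma\sigma_n)^{2n}\le\big(qz^{-\nu}e^\nu\big)^n\cdot qz\,e^{-q\Gamma-q\Delta/\nu}.\tag{3.2}$$

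For $0<r\le1$, both $\log(1/r)$ and $(q/\nu)(1-r^\nu)$ are at least $1-r$. Hence both $\Gamma$ and $q\Delta/\nu$ are at least
$$\sum_{j=1}^{\lfloor z\rfloor}\int_{j-1}^j\Big(1-\frac tj\Big)dt=\sum_{j=1}^{\lfloor z\rfloor}\frac1{2j}\ge\frac12\log z.$$
Moreover $\Gamma\ge\int_0^1\log(1/t)\,dt=1$. Thus
$$q\Gamma+q\Delta/\nu\ge\nu+\log z\ge\log(qz),$$
and (3.2) implies (3.1). $\square$

## 3.2 The dependence on the exponent

With any $R>1$ we associate
$$x:=1-R^{-1/\alpha}\in(0,1),\qquad y:=\alpha x.$$
Direct computation gives
$$\Psi_\alpha(R)=\int_0^1\log_+(Rt^\alpha)\,dt=\alpha\big(-\log(1-x)-x\big)=\alpha\sum_{j\ge2}\frac{x^j}j.\tag{3.3}$$
So $\Psi_\alpha(R)\ge\alpha x^2/2$ always, and $\Psi_\alpha(R)\le\alpha x^2$ when $x\le1/2$. Consequently
$$\tfrac14\,\alpha\min\{\alpha,\Psi_\alpha(R)\}\le y^2\le2\alpha\min\{\alpha,\Psi_\alpha(R)\}.\tag{3.4}$$
If $\alpha\to\infty$ and $\Psi_\alpha(R)=O(\log\alpha)$, then $x=O(\sqrt{\log\alpha/\alpha})$. Comparing (3.3) with $\log R=-\alpha\log(1-x)$, we then find
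$$(\log R)^2=2\alpha\Psi_\alpha(R)(1+O(x))=2\alpha\Psi_\alpha(R)+o(\alpha).\tag{3.5}$$

For $\alpha\ge1$ we abbreviate
$$L:=\log(e\alpha/\gamma)\ge1,\qquad Z:=\alpha\min\{\alpha,L\}\ge\alpha,$$
so that $\Lambda=\log(1/\gamma)+\frac14\log Z$. Note that $C(\alpha,\gamma)\ge1$, as a set of two orthonormal vectors shows.

**Theorem 3.2** *For all $\alpha\ge1$ and $0<\gamma\le1$, we have $\Psi_\alpha(C(\alpha,\gamma))\le\Lambda(\alpha,\gamma)+7$.*

**Proof:** Since $\Psi_\alpha$ is continuous and increasing, it suffices to prove $\Psi_\alpha(R)\le\Lambda+7$ whenever
$$R=n^\alpha\sigma_n=\max_{1\le j\le n}j^\alpha\sigma_j>1.$$
For such an $n$, using also $\sigma_0\le1<R$, we have
$$\frac{\sigma_j}{\sigma_n}\le\Big(\frac n{\max\{j,1\}}\Big)^\alpha,\qquad0\le j\le n.\tag{3.6}$$
We apply Lemma 2.2 with $m:=\lceil n(1-x)\rceil$ and $k:=N-m$. Then $1\le k\le n$ and $k-1\le nx$.

We first estimate $E$. Put $h_{-1}:=0$. The inequality $1-r\le\log(1/r)$, summation by parts and (3.6) give
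$$E\le2\sum_{j=0}^{n-1}(h_j-h_{j-1})\log\frac{\sigma_j}{\sigma_n}\le2\alpha\int_0^N\log\Big(\frac{2N}t\Big)\frac{k\,dt}{2\sqrt{Nt}}=2\alpha k(2+\log2)\le6\alpha k.$$
If $k\ge2$, then $k\le2nx$, so $1+E/N\le1+12y$. For every $k$ we also have $E\le nk$. This shows that $1+E/N\le e^n$, and that $1+E/N\le2$ when $k=1$. In all cases,
$$(1+E/N)^m\le e^n\big(12(1+y)\big)^{m-1}.\tag{3.7}$$

Next we use Lemma 2.1 with $u_j=\lambda_j$, $\varepsilon_l=l^{-\nu}$ and $c_j=j^q$. Since $c_l-c_{l-1}\le ql^\nu$,
$$S\le m+q(k-1)=n+\nu(k-1)\le n(1+2y).$$
Also $\prod_{j=m}^nj\ge(n!)^{k/n}\ge(n/e)^k$. Therefore
$$\prod_{j=m}^nj^\nu\lambda_j\le\Big(\frac{eN}k\Big)^k(1+2y)^k\le e^{2n}(1+2y)^k.\tag{3.8}$$

We insert (3.7) and (3.8) in Lemma 2.2. Since $m-1+k=n$, we obtain
$$\gamma^{2n}\prod_{j=m}^n\big(R(j/n)^\alpha\big)^2\le\big(12e^9(1+y)\big)^n.$$
By the choice of $m$, the inequality $R(j/n)^\alpha\ge1$ holds exactly for $j\ge m$. Comparing a right Riemann sum with the integral in (3.3), we see that the product on the left is at least $e^{2n\Psi_\alpha(R)}$. Hence
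$$\Psi_\alpha(R)\le\log\frac{\sqrt{1+y}}\gamma+6.\tag{3.9}$$

Since $1+y\le2\alpha$, this gives $\Psi_\alpha(R)\le7L$. By (3.4), $y^2\le14Z$, and so $1+y\le5\sqrt Z$. Substituting this into (3.9) completes the proof. $\square$

## 3.3 Exponential rates

**Corollary 3.3** *Fix $a,\beta>0$ and $0<\gamma\le1$. Suppose that $d_m\le Me^{-am^\beta}$ for all $m\ge0$. Then*
$$\sigma_n\le C(a\beta n^\beta,\gamma)\,Me^{-an^\beta},\qquad n\ge e^{1/\beta}.$$
*In particular, as $n\to\infty$,*
$$\sigma_n\le M\exp\Big(-an^\beta+(\beta+o(1))\sqrt{\tfrac a2\,n^\beta\log n}\,\Big),$$
*where the $o(1)$ term depends only on $a,\beta,\gamma$.*

**Proof:** Fix $n\ge e^{1/\beta}$, and put $\alpha:=a\beta n^\beta$ and $M':=Me^{-an^\beta}n^\alpha$. Then $M'\ge M\ge d_0$. For $m\ge1$ we have $am^\beta\ge an^\beta+\alpha\log(m/n)$, so $d_m\le M'm^{-\alpha}$. The first claim is now (1.2) with $M'$ in place of $M$.

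By Theorem 3.2 and (3.5), $\log C(\alpha,\gamma)\le(1+o(1))\sqrt{\frac12\alpha\log\alpha}$. This gives the second claim. $\square$

For the exact greedy algorithm and $\beta>1$, preservation of the coefficient $a$ already follows from [1, Theorem 4.4]. We do not claim that the correction term in Corollary 3.3 is optimal.

# 4 Lower bounds

## 4.1 Two lemmas

Our examples are finite sets of growing dimension. The first lemma removes the need to track rounding errors.

**Lemma 4.1** *Consider a sequence of finite sets $\mathcal F\subset\mathbb R^{N+1}$, with $N\to\infty$, having the following properties.*

*(i) The numbers $d_0(\mathcal F)$ are bounded.*

*(ii) For each fixed $t\in(0,1)$, there are integers $m=(t+o(1))N$ with $d_m(\mathcal F)\le t^{-\alpha}+o(1)$.*

*(iii) Some realization of the weak greedy algorithm has $\sigma_n\ge R-o(1)$ for some $n=(1+o(1))N$.*

*Then $C(\alpha,\gamma)\ge R$.*

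**Proof:** Fix $0<\eta<1$ and choose $j_0$ so that $\eta^{-j_0\alpha}$ bounds all the $d_0$. For $1\le m\le\eta^{j_0}N$ we have $d_m\le d_0\le(N/m)^\alpha$.

If $\eta^jN<m\le\eta^{j-1}N$ with $1\le j\le j_0$, we use (ii) with $t=\eta^{j+1}$. For large $N$ it gives
$$d_m\le\eta^{-(j+2)\alpha}\le\eta^{-3\alpha}(N/m)^\alpha.$$
For $m>N$ we have $d_m=0$. Thus (1.1) holds with $M=\eta^{-3\alpha}N^\alpha$ when $N$ is large. By (iii), $C(\alpha,\gamma)\ge\eta^{3\alpha}R$. Let $\eta\to1$. $\square$

The second lemma is a discrete form of Szegő's lower bound for the prediction error of a stationary sequence [7]. For even $k$ let
$$t_l:=\frac{2\lceil l/2\rceil-1}k,\qquad1\le l\le k.$$
These are the midpoints of $k/2$ equal subintervals of $[0,1]$, each listed twice. For $0\le j<k$, define $v_j\in\mathbb R^k$ by
$$v_j(l):=\sqrt{2/k}\,\cos(\pi jt_l)\quad(l\text{ odd}),\qquad v_j(l):=\sqrt{2/k}\,\sin(\pi jt_l)\quad(l\text{ even}).$$
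The rule $k^{-1}\sum_l\omega(t_l)=\int_0^1\omega$ is exact when $\omega$ is a linear combination of $\cos(\pi jt)$, $0\le j<k$. In particular, the $v_j$ are orthonormal.

**Lemma 4.2** *Let $r$ be a positive piecewise continuous function on $[0,1]$, bounded above and away from zero, and let $\rho>0$. Suppose that either $r\ge\rho$ everywhere or $\int_0^1\log r>\log\rho$. Then there is an integer $D\ge0$, independent of $k$, such that the vectors $\phi_j:=(r(t_l)v_j(l))_{l=1}^k$ satisfy*
$$\operatorname{dist}\big(\phi_j,\operatorname{span}\{\phi_0,\dots,\phi_{j-1}\}\big)\ge\rho,\qquad0\le j<k-D.$$

**Proof:** There is a cosine polynomial $\omega$ with $0<\omega\le r^2$ and $\int_0^1\log\omega\ge2\log\rho$. In the first case take $\omega=\rho^2$. In the second, approximate $r^2$ from below by a continuous function and use the Weierstrass theorem. Let $D$ be the degree of $\omega$.

Let $Q(z)=\sum_{s\le j}Q_sz^s$ be a real monic polynomial of degree $j<k-D$. Then
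$$\Big\|\sum_{s\le j}Q_s\phi_s\Big\|^2=\frac1k\sum_lr(t_l)^2|Q(e^{\mathrm i\pi t_l})|^2\ge\int_0^1\omega(t)|Q(e^{\mathrm i\pi t})|^2dt.$$
Jensen's formula gives $\int_0^1\log|Q(e^{\mathrm i\pi t})|\,dt\ge0$. By concavity of the logarithm, the last integral in the display is therefore at least $\exp\int_0^1\log\omega\ge\rho^2$. $\square$

## 4.2 Stationary sequences

**Theorem 4.3** *Let $\alpha>0$ and $0<\gamma\le1$, and let $\xi\in(0,1]$ solve $\xi e^{1-\xi}=\gamma^{1/\alpha}$. Then $C(\alpha,\gamma)\ge e^{-\alpha\xi}K_\alpha/\gamma$.*

**Proof:** Take any $\zeta\in(\xi,1)$ if $\gamma<1$, and take $\zeta=1$ if $\gamma=1$. With $\theta:=\nu/q$, define
$$w(t):=\nu\,\big(\min\{\max\{t,\zeta\theta\},\theta\}\big)^{-q},\qquad W(t):=\int_t^1w.$$
The function $W$ equals $t^{-\nu}$ on $[\zeta\theta,\theta]$. On each side of this interval it follows the tangent line to $t^{-\nu}$ at the endpoint. Hence $W(t)\le t^{-\nu}$. Moreover,
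$$R^2:=W(0)=q(\zeta\theta)^{-\nu},\qquad\exp\int_0^1\log w=q\theta^{-\nu}e^{\nu(1-\zeta)}=R^2(\zeta e^{1-\zeta})^\nu.$$

We apply Lemma 4.2 to $r=\sqrt w$. The $\phi_j$ all have the same norm $R_k=(k^{-1}\sum_lw(t_l))^{1/2}$, and $R_k\to R$. If $\gamma<1$, then $(\zeta e^{1-\zeta})^\nu>\gamma^2$, so we can choose $\rho>\gamma R$. If $\gamma=1$, then $w$ is constant and we take $\rho=R=R_k$. In both cases $\rho\ge\gamma R_k$ for large $k$.

Let $n:=k-D$ and
$$\mathcal F:=\{\phi_0,\dots,\phi_{n-1},R_ke_{k+1}\}\subset\mathbb R^{k+1}.$$
The algorithm may select $\phi_0,\dots,\phi_{n-1}$ in this order, and then $\sigma_0=\dots=\sigma_n=R_k$. The span of $e_{k+1}$ and the first $2\lfloor tk/2\rfloor$ coordinate vectors approximates $\mathcal F$ with squared error $W(t)+o(1)$. By Lemma 4.1,
$$C(\alpha,\gamma)\ge R=K_\alpha e^{-\alpha}\zeta^{-\alpha}.$$
Let $\zeta\to\xi$ and use $\xi^{-\alpha}=\gamma^{-1}e^{\alpha(1-\xi)}$. $\square$

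## 4.3 Chains of cancellations

For $\gamma=1$ the preceding example gives only a constant of order $\sqrt\alpha$ as $\alpha\to\infty$. To reach (1.3), we place additional vectors in front of the stationary sequence. They create chains of near linear dependences, which make the widths small.

Cancellation of this kind occurs in Kahan's matrix [10] and in the example of [1, §4.2]. Here many chains of different lengths run in parallel. They are mixed by Hadamard matrices, which allows each link to gain much more than the factor $2$ of those examples.

**Proposition 4.4** *Let $\alpha\ge1$, $0<\gamma\le1$ and $R>1$, and put $x:=1-R^{-1/\alpha}$. If*
$$\Theta:=\log\frac{\sqrt{\alpha x}}\gamma\ \ge\ \Psi_\alpha(R)+5,$$
*then $C(\alpha,\gamma)\ge R$.*

**Proof:** Write $\Psi:=\Psi_\alpha(R)$ and put
$$P:=\lceil4/x\rceil\le5/x,\qquad g_0^2:=\frac{\alpha x}2,\qquad g_1^2:=\frac{\alpha(1-x)}{2P},\qquad b:=\frac{g_1}\gamma.$$
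Then $g_1\le g_0$ and $g_0>\gamma$. By (3.3), $-\log(1-x)\le\Psi+1$. Therefore
$$\log b\ge\Theta+\tfrac12\log(1-x)-\tfrac12\log10>\Psi/2.\tag{4.1}$$
The function $\log(Rt^\alpha)$ is concave on $[1-x,1]$ and vanishes at $1-x$, so $\Psi\ge\frac x2\log R$. Together with (4.1), this gives $b^P\ge R$.

*Step 1: The lengths of the chains.* All integrals in this step are over $[1-x,1]$. We find a step function $p$ on this interval, with values in $\{0,\dots,P\}$, such that $\int p<1-x$ and the function
$$r(t):=\min\{R,\ g_0t^{-\alpha}b^{p(t)}\}$$
satisfies
$$r\ge\gamma R\ \text{ everywhere},\qquad\text{or}\qquad\int\log\frac r{\gamma R}>0.\tag{4.2}$$

Let $p^*(t)$ be the least integer $j\ge0$ with $g_0t^{-\alpha}b^j\ge\gamma R$. This function is nondecreasing and at most $P$. If $\int p^*<1-x$, we take $p=p^*$, and the first alternative in (4.2) holds.

Otherwise let $p$ equal $p^*$ on an initial subinterval and zero on the rest. We choose the subinterval so that
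$$1-x-\frac1{\log b}\le\int p<1-x.$$
Put $\chi(t):=g_0t^{-\alpha}b^{p^*(t)}/R$. Since $p\le p^*$,
$$\int\log\frac r{\gamma R}\ge x\log\frac{g_0}\gamma+(1-x)\log b-1-\Psi-\int\log_+\chi.\tag{4.3}$$
By (4.1), the first two terms on the right add up to at least
$$\Theta-\tfrac12\log10+\tfrac12(1-x)\log(1-x)\ge\Theta-\tfrac32.$$

Where $p^*=0$, we have $\chi\le g_0$ because $t^{-\alpha}\le R$. Where $p^*\ge1$, minimality gives $\chi<\gamma b\le g_0$. There are at most $P+1\le6/x$ intervals on which $p^*$ is constant. On each of them $\log\chi$ has derivative at most $-\alpha$. Hence
$$\int\log_+\chi\le\frac6x\cdot\frac{(\log_+g_0)^2}{2\alpha}\le\frac{3g_0^2}{\alpha x}=\frac32.$$
The right side of (4.3) is thus at least $\Theta-\Psi-4>0$. This proves (4.2).

*Step 2: The set.* Let $h\to\infty$ through powers of two. Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Put $T:=Ph/(1-x)$ and assume $T\ge2\alpha$. Let $k$ be the least even integer with $k\ge xT$, and put
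$$\tau_l:=1-x+xt_l,\qquad1\le l\le k.$$
By (4.2), Lemma 4.2 applies to $t\mapsto r(1-x+xt)$ with $\rho=\gamma R$. It provides an integer $D$ independent of $h$.

Take disjoint index sets $I_1,\dots,I_P$ of size $h$, and a further set $I_{P+1}=\{1,\dots,k\}$. We call these sets *levels* and denote their union by $I$. For large $h$,
$$\sum_lp(\tau_l)=T\Big(\int p+o(1)\Big)\le Ph.$$
List the elements of $I_1\cup\dots\cup I_P$ so that their levels repeat in the cyclic order $1,\dots,P$. Cut from this list consecutive segments of lengths $p(\tau_1),\dots,p(\tau_k)$. Each segment meets each level at most once. The $l$-th *chain* is the $l$-th segment, sorted by increasing level and followed by $l\in I_{P+1}$.

Define $U:\mathbb R^I\to\mathbb R^I$ by $Ue_\iota:=e_{\iota'}$ if $\iota'$ immediately precedes $\iota$ in a chain. If $\iota$ has no predecessor, put $Ue_\iota:=0$. Since the chains are disjoint, every nonzero coordinate of $Uv$ is a coordinate of $v$.

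The space $X:=\mathbb R^I\otimes\mathbb R^h$ has dimension $N=h(Ph+k)=(1+o(1))hT$. With $J:=Ph$, it is the orthogonal sum of the spaces
$$V_{(\ell-1)h+i}:=\mathbb R^{I_\ell}\otimes e_i\quad(1\le\ell\le P,\ 1\le i\le h),\qquad V_{J+1}:=\mathbb R^{I_{P+1}}\otimes\mathbb R^h.$$
Let $\Sigma$ act on $V_j$ as multiplication by
$$s_j:=R\,(1-\alpha/T)^{-(J+1-j)/2},\qquad1\le j\le J+1.$$
With $\mathbf r:=\operatorname{diag}(r(\tau_l))$, define a linear map $\mathcal A$ on $X$ by
$$\mathcal A(v\otimes z):=\begin{cases}\gamma\,\Sigma(v\otimes z)+g_1\Sigma(Uv\otimes Hz),&v\in\mathbb R^{I_\ell},\ \ell\le P,\\[2pt](\mathbf rv)\otimes z+g_0\Sigma(Uv\otimes Hz),&v\in\mathbb R^{I_{P+1}}.\end{cases}$$

The set $\mathcal F$ consists of a vector $f^*\perp X$ of norm $R$ and of the vectors $\mathcal A(v\otimes e_i)$, $1\le i\le h$. Here $v$ runs through the columns of $H$ in each level $\ell\le P$, and through $v_0,\dots,v_{k-D-1}$ in the last level. Write $g=g_1$ in the first case and $g=g_0$ in the second. Since $g_1^2/h=\alpha/(2T)$ and $2g_0^2/k\le\alpha/T$, all these $v$ satisfy
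$$g^2v(\iota)^2\le\alpha/T,\qquad\iota\in I.\tag{4.4}$$

*Step 3: The greedy selection.* We say that $\mathcal A(v\otimes e_i)$ belongs to group $j$ if $v\otimes e_i\in V_j$. Its component in $V_j$ has norm at most $s_j$, and it has no component in later spaces.

Its component in an earlier space $V_{j'}$ has $h$ coordinates. By (4.4), each of them has square at most $s_{j'}^2\alpha/(Th)$. The squared norm of that component is therefore at most $s_{j'}^2\alpha/T=s_{j'}^2-s_{j'+1}^2$. These bounds telescope, and we obtain
$$\operatorname{dist}(f,V_1\oplus\dots\oplus V_{j-1})\le s_j,\qquad f\in\mathcal F,\quad1\le j\le J+1.\tag{4.5}$$

For $j\le J$, the components in $V_j$ of the members of group $j$ form an orthogonal basis of $V_j$, and each has norm $\gamma s_j$. By (4.5) and induction, the algorithm may select groups $1,\dots,J$ in order. The selected vectors then span $V_1\oplus\dots\oplus V_J$, and the error is $R$.

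The residuals of the last group are the vectors $(\mathbf rv_j)\otimes e_i$. They are orthogonal for different $i$. By Lemma 4.2, they can be ordered so that each is at distance at least $\gamma R$ from the span of its predecessors. So the algorithm may select this group as well. After
$$n=h(Ph+k-D)=(1+o(1))N$$
steps we still have $\sigma_n=R$, because of $f^*$.

*Step 4: The widths.* Since $\alpha/T\le1/2$, we have $s_j\le Re^{\alpha(J+1-j)/T}$. In particular, (4.5) gives $d_0\le Re^\alpha$.

Fix $0<t\le1-x$ and apply (4.5) with $j=\lfloor tT\rfloor+1$. The space there has dimension $(t+o(1))N$, and the error is at most $Re^{\alpha(1-x-t)}+o(1)$. Moreover,
$$Re^{\alpha(1-x-t)}\le R\Big(\frac{1-x}t\Big)^\alpha=t^{-\alpha}.$$

Now fix $1-x<t<1$. Let $\iota_l$ be the first element of the $l$-th chain. Let $Y$ be spanned by $f^*$ and by the spaces $\mathcal A(e_\iota\otimes\mathbb R^h)$ for all $\iota\in I$ outside $\{\iota_l:\tau_l\ge t\}$. Then
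$$\dim Y\le1+N-h\,\#\{l:\tau_l\ge t\}=(t+o(1))N.$$

Consider a chain with $\tau_l\ge t$, and suppose first that $p:=p(\tau_l)\ge1$. Write its elements as $\kappa_1=\iota_l,\kappa_2,\dots,\kappa_p,l$. The definition of $\mathcal A$ gives the following congruences modulo $Y$, for all $z\in\mathbb R^h$:
$$\Sigma(e_{\kappa_j}\otimes z)\equiv-b^{-1}\,\Sigma(e_{\kappa_{j+1}}\otimes H^{-1}z),\qquad 1\le j<p,$$
$$\Sigma(e_{\kappa_p}\otimes z)\equiv-\frac{r(\tau_l)}{g_0}\,e_l\otimes H^{-1}z.$$
Since $\mathcal A(e_{\iota_l}\otimes z)=\gamma\Sigma(e_{\iota_l}\otimes z)$, it follows that
$$\mathcal A(e_{\iota_l}\otimes z)\equiv\pm\,\delta_l\,e_l\otimes H^{-p}z,\qquad\delta_l:=\frac{g_1r(\tau_l)}{g_0b^p}\le g_1\tau_l^{-\alpha}.$$
If $p=0$, then $\iota_l=l$, and the same congruence holds with $\delta_l:=r(\tau_l)\le g_0\tau_l^{-\alpha}$.

The right sides of these congruences are orthogonal for different $l$. By (4.4), every $f=\mathcal A(v\otimes e_i)\in\mathcal F$ therefore satisfies
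$$\operatorname{dist}(f,Y)^2\le\sum_{\tau_l\ge t}v(\iota_l)^2\delta_l^2\le\frac\alpha T\sum_{\tau_l\ge t}\tau_l^{-2\alpha}.$$
As $h\to\infty$, the right side tends to
$$\alpha\int_t^1\tau^{-2\alpha}\,d\tau\le\alpha\int_t^1\tau^{-2\alpha-1}\,d\tau\le t^{-2\alpha}.$$
All the hypotheses of Lemma 4.1 hold, and the proposition follows. $\square$

**Theorem 4.5** *For all $\alpha\ge1$ and $0<\gamma\le1$, we have $\Psi_\alpha(C(\alpha,\gamma))\ge\Lambda(\alpha,\gamma)-12$. For fixed $\gamma$ and $\alpha\to\infty$, the asymptotic formula (1.4) holds.*

**Proof:** The inequality is trivial if $\Lambda\le12$. Otherwise choose $R$ with $\Psi_\alpha(R)=\Lambda-6\ge\Lambda/2$. Since $Z\ge\alpha$, we have
$$L\le4\Lambda+1\le10\Psi_\alpha(R).$$
By (3.4), $y^2\ge Z/40$. Hence
$$\log\frac{\sqrt y}\gamma\ge\Lambda-\tfrac14\log40\ge\Psi_\alpha(R)+5.$$
Proposition 4.4 gives $C(\alpha,\gamma)\ge R$, which proves the inequality.

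For fixed $\gamma$, we have $\Lambda=\frac14(\log\alpha+\log\log\alpha)+O(1)$. Together with Theorem 3.2 and (3.5), this proves (1.4). $\square$

**Remark 4.6** In both constructions the number of steps $n$ tends to infinity while $\alpha$ and $\gamma$ stay fixed. The lower bounds in (1.3) and (1.5) therefore remain valid if (1.2) is required only for $n\ge n_0$, with any $n_0$ that does not depend on $\mathcal F$.
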